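\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\X{\mathbf{X}}
\def\D{\mathcal{D}}
\def\Sp{\mathcal{S}}
\def\m{\mathfrak{m}}
\def\one{\mathbf{1}}
\def\Loss{\mathcal{L}}
\def\Lvec{\mathcal{L}_{\textup{vec}}}
\def\Lcp{\mathcal{L}_{\textup{CP}}}
\allowdisplaybreaks

\begin{document}

\title[The price of rank-one atoms]{The Price of Rank-One Atoms\\ in Nonnegative Dictionary Learning for Image Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
CP-dictionary learning represents tensor-valued signals by atoms of rank one. On general data this restriction can be arbitrarily costly, but Lyu, Strohmeier and Needell observed that it costs little on image patches. We ask how many rank-one atoms are needed to match the best dictionary of $R$ unrestricted atoms when the signals are patches taken at a uniformly random position. For nonnegative dictionaries, we prove that $\exp((\log R)^{O(1)})$ atoms suffice, up to any fixed additive error in the mean squared loss, for all images and all patch sizes. We also prove that no polynomial in $R$ suffices, already for black-and-white images in the plane. Without nonnegativity, $O(R)$ atoms are enough. The upper bound rests on a one-sided decomposition of convolutions, which we obtain by the Kelley--Meka method. The lower bound rests on a dimension-free coupling inequality for sums of three random variables.
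\end{abstract}

\maketitle

\section{Introduction}

A dictionary is a short list of signals, called \textit{atoms}, whose linear combinations approximate the members of a data set. When the signals are tensors of shape $I_1\times\dots\times I_n$, one may vectorize them and allow arbitrary atoms. One may instead keep the modes apart and require every atom to be an outer product of $n$ vectors. The second choice gives a \textit{CP-dictionary}, and it reduces the storage per atom from $\prod I_i$ numbers to $\sum I_i$. In both cases, atoms and coefficients are often constrained to be nonnegative, so that each signal is assembled from parts.

Lyu, Strohmeier and Needell \cite{LSN} gave an online algorithm that learns nonnegative CP-dictionaries from Markovian data, and proved that it converges to the stationary points of the expected loss. In one experiment \cite[Sec.~7.2]{LSN}, they learned dictionaries from patches of a painting, both with and without vectorization. The rank-one atoms could show only horizontal and vertical features, yet they reconstructed the painting well.

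This cannot be a general property of tensor data. Suppose every signal equals one $I\times I$ matrix, obtained from a Hadamard matrix by changing each $-1$ to $0$. A single unrestricted atom is exact. By the Eckart--Young theorem, $R'$ rank-one atoms leave a mean squared error of at least $\frac14(1-\frac{R'+1}{I})$. The number of rank-one atoms required thus grows with the size of the tensor.

Patches have one property that general data lack: their distribution does not change when the window is shifted. This suggests the following question.
\begin{quote}
\textit{For patches of an arbitrary image, how many rank-one atoms are needed to do the work of $R$ unrestricted atoms? Is the number bounded independently of the patch size?}
\end{quote}

\subsection{Contribution}

We show that the number is bounded, and that for nonnegative dictionaries its growth is quasi-polynomial but not polynomial. If pixel values lie in $[0,1]$, then
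\[
\exp\big((n+\log R+\eps^{-1})^{O(1)}\big)
\]
nonnegative rank-one atoms match any $R$ nonnegative atoms up to an additive error $\eps$ per pixel. No smoothness, sparsity or mixing is assumed of the image. Conversely, for $n=2$ and $\eps=1/32$, there are collections of images that require more than
\[
R^{(\log\log R)^{1/3}}
\]
rank-one atoms. The obstruction is nonnegativity. With signed atoms and coefficients, a short argument shows that $n(1+\eps^{-1})R$ atoms suffice.

\subsection{Approach}

Averaging the reconstructions of overlapping patches approximates the image by a sum of $R$ convolutions, each of an atom with its coefficient map. A function that varies slowly with the values of $d$ characters of $\Z^n$ is nearly constant on each of $\exp(d^{O(1)})$ product sets, and indicators of product sets are nonnegative rank-one atoms. Using all large Fourier coefficients of the atoms at once would make $d$ polynomial in $R$, and the dictionary exponentially large. We instead split each convolution into many nonnegative pieces, each depending on its own $(\log R)^{O(1)}$ characters. The pieces approximate the convolution essentially from below, so their errors cannot pile up in the squared loss.

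For the lower bound we use images of the form $F(x_1+x_2)$. An unrestricted atom then corresponds to a sum of two independent variables, the position of the window and the position within it. A rank-one atom corresponds to a sum of three. In a high-dimensional torus, a sum of two variables can avoid a ball at a much smaller cost in entropy than a sum of three.

\subsection{Related work}

The theory in \cite{LSN} and its sequel \cite{Lyu} concerns optimization over a fixed class of dictionaries. Separable atoms and dictionaries have also been studied experimentally and from the viewpoint of identifiability \cite{RSLF,HSK,GSSB}. We know of no earlier bound, independent of the patch size, that compares the optimal losses of the two nonnegative classes. For exact representation, the monotone rank of the cyclic group tensor \cite{AFT} gives a polynomial gap: the $R$ stripe patterns $\one\{x_1+\dots+x_n\equiv j \bmod R\}$ need $R^n$ nonnegative rank-one atoms. Our signed bound combines column selection \cite{GS} with the fact that a plane wave has real rank at most $n$ \cite{BM}. Selecting frequencies of a Toeplitz covariance by column selection appears in \cite{ELMM}.

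The proof of the upper bound follows the method of Kelley and Meka \cite{KM}, as presented in \cite{BS} and in matrix form in \cite{KLM}. Its ingredients are their sifting and positivity arguments, Croot--Sisask sampling \cite{CS}, and Chang's lemma \cite{Chang} as localized and used by Sanders \cite{San08,San12}. Decompositions into spread pieces appear in \cite{AFKLM}, and two functions are made spread simultaneously in \cite{JLLOS}. The closest statements to our key lemma are of two kinds. Kelley and Meka find one affine subspace almost entirely inside a sumset \cite[Thm.~5]{BS}. Fei \cite{Fei} and Hosseini, Kelley and Lovett \cite{HKL} prove almost-periodicity of convolutions in $L^1$. We need structured pieces that carry nearly all the mass of a convolution, overshoot it only by $R^{-C}$ in $L^2$, and serve all windows of all images at once. We prove every step in the form required for this.

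The lower bound starts from the idea behind Ruzsa's niveau sets \cite{Ruzsa} and uses Marton's sequential coupling \cite{Marton}. Its last step, a union of many sparse structured sets, is modeled on the sink function of \cite{CMS}.

\subsection{Organization}

Section \ref{sec:PF} formulates the problem. Section \ref{sec:results} states the main result, Theorem \ref{thm:main}, and the key lemma. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:app} returns to color images and reshaping. Appendix \ref{sec:aux} contains two auxiliary lemmas.

\subsection{Notation}

Let $n\ge2$, $[I]=\{1,\dots,I\}$ and $W=[I_1]\times\dots\times[I_n]$. A tensor is a function on $W$, extended by zero to $\Z^n$. We give each point of $\Z^n$ mass $1/|W|$, so a tensor has $\|\X\|_2^2=\|\X\|_F^2/|W|$. A \textit{character} is a homomorphism $\xi$ from $\Z^n$ to the unit circle, and $\hat\tau(\xi)=\sum_t\tau(t)\xi(t)$. Inequalities between distributions are meant pointwise. We write $a^+=\max(a,0)$, and $C$ denotes absolute constants.

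\section{Background and problem formulation}\label{sec:PF}

\subsection{Unrestricted dictionaries and CP-dictionaries}

For a random tensor $\X$ and a dictionary $\D=[\mathbf D_1,\dots,\mathbf D_R]$, define the expected loss per pixel
\begin{equation}\label{eq:loss}
\Loss(\D)=\E\Big[\min_{h\in\R_{\ge0}^R}\Big\|\X-\sum_{i=1}^R h_i\mathbf D_i\Big\|_2^2\Big].
\end{equation}
This is the objective of \cite{LSN} with no $\ell_1$-penalty, divided by $|W|$. Let $\Lvec^+(R)$ be its infimum over dictionaries of at most $R$ nonnegative atoms. Let $\Lcp^+(R)$ be the infimum when every atom is an outer product of $n$ nonnegative vectors. Define $\Lvec^\pm$ and $\Lcp^\pm$ in the same way with all sign constraints removed, including those on $h$.

Suppose $0\le\X\le1$ and the atoms are nonnegative with $\|\mathbf D_i\|_2=1$. The best reconstruction $\hat\X=\sum h_i\mathbf D_i$ is the projection of $\X$ onto a closed convex cone. Hence
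\begin{equation}\label{eq:proj}
\langle\X,\hat\X\rangle=\|\hat\X\|_2^2=\|\X\|_2^2-\|\X-\hat\X\|_2^2,\qquad h_i\le\|\hat\X\|_2\le1.
\end{equation}
In particular, large compact constraint sets, as used in \cite{LSN}, do not change $\Lvec^+$ or $\Lcp^+$.

\subsection{Patches}

We use the following model for the data.
\begin{description}
\item[(A1)] \textit{There are a finite probability space $(\Omega,\pi)$ with $\pi>0$, a measure-preserving action $(\omega,x)\mapsto\omega+x$ of $\Z^n$, and a function $Z:\Omega\to\R$, such that $\X=\X_\omega$ with $\omega\sim\pi$, where $\X_\omega(x)=Z(\omega+x)$ for $x\in W$.}
\item[(A2)] \textit{The function $Z$ takes values in $[0,1]$.}
\end{description}
Each orbit in $\Omega$ is a periodic image. So (A1) says that we pick an image from a finite collection and cut out a patch at a uniformly random position. Any irreducible aperiodic Markov chain on $\Omega$ with stationary distribution $\pi$ produces a data stream of the kind treated in \cite{LSN}, with expected loss \eqref{eq:loss}. A lazy random walk of the window over one image is an example.

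\section{Approximation results}\label{sec:results}

\subsection{Statement of main results}

The constants in the following theorem depend neither on the images nor on $I_1,\dots,I_n$.

\begin{theorem}\label{thm:main}
The following hold.
\begin{description}
\item[(i)] Suppose \textup{(A1)--(A2)} hold. For all $R\ge1$ and $\eps\in(0,1)$,
\[
\Lcp^+(R')\le\Lvec^+(R)+\eps,\qquad\text{where}\quad R'=\exp\big((n+\log R+\eps^{-1})^{C}\big).
\]
The rank-one atoms can be taken to be outer products of vectors with entries in $\{0,1\}$.
\item[(ii)] Let $n=2$ and $\delta\in(0,1/10)$. For infinitely many $R$ there are data satisfying \textup{(A1)}, with $Z\in\{0,1\}$ and $\E\|\X\|_2^2\le\delta$, such that
\[
\Lvec^+(R)\le2\delta^2\qquad\text{and}\qquad \Lcp^+\big(R^{(\log\log R)^{1/3}}\big)\ge\delta-5\delta^2.
\]
\end{description}
\end{theorem}

For $\delta=1/20$ the two losses in \textbf{(ii)} differ by more than $1/32$, so $R'$ in \textbf{(i)} cannot be a polynomial in $R$. For small $\delta$, the unrestricted dictionary captures almost all the energy of the patches, while every CP-dictionary of polynomial size captures almost none. The signed problem behaves quite differently.

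\begin{prop}\label{prop:signed}
Suppose \textup{(A1)} holds. For all $R\ge1$ and $\eps>0$,
\[
\Lcp^\pm\big(n(1+\eps^{-1})R\big)\le(1+\eps)\,\Lvec^\pm(R).
\]
\end{prop}

\subsection{Key lemma and overview of the proof}

A \textit{gauge} consists of a number $L\ge1$ and a finite list $\Gamma$ of characters. We identify it with the symmetric subadditive function
\[
N(t)=L\Big(\sum_{i=1}^n\frac{|t_i|}{I_i}+\sum_{\xi\in\Gamma}|1-\xi(t)|\Big),\qquad t\in\Z^n.
\]
A \textit{$d$-refinement} of $N$ is obtained by appending at most $d$ characters to $\Gamma$ and multiplying $L$ by a factor in $[1,e^d]$. Let $N_*$ be the gauge with $L=1$ and $\Gamma$ empty. Its $d$-refinements are said to have \textit{complexity at most $d$}. A nonnegative function $w$ on $\Omega$ or $\Z^n$ is \textit{$N$-smooth} if
\[
e^{-N(t)}w(a)\le w(a+t)\le e^{N(t)}w(a)\qquad\text{for all $a$ and $t$}.
\]
For $u:\Omega\to\R_{\ge0}$ and summable $v:\Z^n\to\R_{\ge0}$, put
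\[
u*v(\omega)=\frac1{|W|}\sum_{b\in\Z^n}u(\omega-b)v(b),\qquad\text{so that}\quad\|u*v\|_1=\|u\|_1\|v\|_1 .
\]

\begin{lemma}[Key Lemma]\label{lem:key}
Let $\ell\ge n$ be an integer larger than a suitable absolute constant, and let $u:\Omega\to[0,1]$ and $v:W\to[0,1]$. There is $g:\Omega\to\R_{\ge0}$ such that the following hold.
\begin{description}
\item[(i)] \textup{(Structure)} The function $g$ is a sum of at most $\exp(\ell^{32})$ functions, each smooth for some gauge of complexity at most $\ell^{32}$.
\item[(ii)] \textup{(Overshoot)} $\|(g-u*v)^+\|_2\le e^{-\ell}$.
\item[(iii)] \textup{(Undershoot)} $\|(u*v-g)^+\|_1\le\frac{21}{\ell}\|u*v\|_1+3e^{-\ell}$.
\end{description}
\end{lemma}

We will add up $R$ such approximations, with $\ell$ of order $\log R$ for fixed $n$ and $\eps$. The absolute errors $e^{-\ell}$ are small enough to be summed. The relative error in \textbf{(iii)} does not grow under summation, and because it is an undershoot of a bounded image, an $L^1$ bound is enough to control its effect on the squared loss.

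To prove the lemma, we cut $u$ and $v$ into pieces whose density cannot be increased by refining the gauge (Proposition \ref{prop:decomp}). Two random windows of such a piece are very unlikely to be correlated (Proposition \ref{prop:self}). It follows that the convolution of two pieces very rarely falls below the value predicted by their densities (Proposition \ref{prop:pair}). These predicted values are smooth, and their sum is $g$.

\section{Proof of the upper bounds}\label{sec:upper}

Throughout this section, $\ell$ is as in Lemma \ref{lem:key}, and
\[
\kappa=e^{-\ell^2},\qquad K=\kappa^{-3},\qquad\Delta=\ell^{23}.
\]
We write $(\Sp,\m)$ for either $(\Omega,\pi)$ or $\Z^n$ with mass $1/|W|$ at each point. For a gauge $N$, let $\rho_N$ be the probability distribution on $\Z^n$ proportional to $e^{-N}$, and put
\[
P_Nw(a)=\sum_t\rho_N(t)\,w(a+t),\qquad a\in\Sp.
\]
The operator $P_N$ is self-adjoint and preserves integrals. If $w\ge0$, then $P_Nw$ is $N$-smooth.

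\subsection{Gauges and spread functions}

The first proposition connects gauges with rank-one atoms.

\begin{prop}\label{prop:cells}
Let $N$ have complexity at most $d$, where $d\ge n$. Then the following hold.
\begin{description}
\item[(i)] $W$ can be partitioned into at most $\exp(Cd^3)$ product sets, on each of which $N(x-y)\le1/d$.
\item[(ii)] $\sum_t\rho_N(t)e^{N(t)/2}\le\exp(Cd^3)$.
\end{description}
\end{prop}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis of $\Z^n$. Then
\[
N(x-y)\le L\sum_{i=1}^n\Big(\frac{|x_i-y_i|}{I_i}+\sum_{\xi\in\Gamma}|\xi(x_ie_i)-\xi(y_ie_i)|\Big).
\]
Cut the unit interval and the unit circle into at most $7/\lambda$ pieces of length at most $\lambda=(Lnd(d+1))^{-1}$. Classify $x_i\in[I_i]$ by the pieces containing $x_i/I_i$ and the numbers $\xi(x_ie_i)$. There are at most $(7/\lambda)^{n(d+1)}$ products of classes, which gives \textbf{(i)}. The largest of them shows that $\sum_te^{-N(t)}\ge|W|\exp(-Cd^3-1)$. Also $\sum_te^{-N(t)/2}\le\prod_i(1+4I_i)\le5^n|W|$, and \textbf{(ii)} follows.
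\end{proof}

Suppose $N'$ has complexity at most $\ell^{32}$, $t\sim\rho_{N'}$, and $N$ is any function with $0\le N\le N'/K$. Part \textbf{(ii)} and Jensen's inequality give $\E e^{N(t)}\le\exp(2C\ell^{96}/K)$. Therefore
\begin{equation}\label{eq:fine}
\E\, e^{N(t)}\le1+\kappa^2,\qquad\E\, N(t)\le\kappa^2,\qquad\P(N(t)>\kappa)\le\kappa.
\end{equation}

Let $u,\chi:\Sp\to[0,1]$ with $0<\|\chi\|_1<\infty$, and let $e^{-4\ell}\le\alpha\le1$. We call the triple $(u,\chi,\alpha)$ \textit{$(N,d)$-spread} if
\begin{description}
\item[(a)] $\chi$ is $N$-smooth;
\item[(b)] $(1-\ell^{-2})\alpha\|\chi\|_1\le\|u\chi\|_1\le\alpha\|\chi\|_1$;
\item[(c)] $\m\{P_{N'}u>\alpha\}\le e^{-d}\|\chi\|_1$ for every $d$-refinement $N'$ of $N$.
\end{description}
An $(N,d+d')$-spread triple is $(N',d)$-spread for every $d'$-refinement $N'$ of $N$.

\begin{prop}\label{prop:decomp}
Let $u:\Sp\to[0,1]$, and if $\Sp=\Z^n$, suppose $u$ vanishes outside $W$. Fix a gauge $N_0$ and $d\ge1$. There are at most $\exp(2\ell^4d)$ triples $(u_i,\chi_i,\alpha_i)$, each $(N_i,d)$-spread for some $\ell^4d$-refinement $N_i$ of $N_0$, such that
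\[
\sum_iu_i\chi_i\le u,\qquad\Big\|u-\sum_iu_i\chi_i\Big\|_1\le e^{-\ell}.
\]
\end{prop}

\begin{proof}
Start with $w=u$, and repeat the following step while $\|w\|_1>e^{-\ell}$. Call $\chi:\Sp\to[0,1]$ \textit{$j$-admissible} if it is smooth for some $jd$-refinement of $N_0$ and $e^{-jd}\le\|\chi\|_1<\infty$. Let $a_j$ be the supremum of $\|w\chi\|_1/\|\chi\|_1$ over such $\chi$. Then
\[
e^{-4\ell}\le a_0\le a_1\le\dots\le1.
\]
For the first inequality, take $\chi=1$ on $\Omega$. On $\Z^n$ take $\chi=e^{-N_*}$, which is at least $e^{-n}$ on $W$ and has $1\le\|\chi\|_1\le3^n$.

Since $(1-\ell^{-2})^{\ell^4}<e^{-4\ell}$, there is $j<\ell^4$ with $a_j>(1-\ell^{-2})a_{j+1}$. Put $\alpha=a_{j+1}$. Choose a $j$-admissible $\chi$, with gauge $N$, such that $(w,\chi,\alpha)$ satisfies \textbf{(a)} and \textbf{(b)}. Suppose \textbf{(c)} fails for some $N'$, and let $Y=\{P_{N'}w>\alpha\}$, a set of finite measure. Then $\chi'=P_{N'}\one_Y$ is $(j+1)$-admissible and
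\[
\|w\chi'\|_1=\int_YP_{N'}w\,d\m>\alpha\,\m(Y)=\alpha\|\chi'\|_1,
\]
which contradicts the choice of $\alpha$. So $(w,\chi,\alpha)$ is $(N,d)$-spread. Record this triple and replace $w$ by $w-w\chi$. Each step removes mass at least $\frac12e^{-4\ell-\ell^4d}\ge\exp(-2\ell^4d)$, and $\|u\|_1\le1$.
\end{proof}

\subsection{Correlations of spread functions}

The next proposition is the Kelley--Meka density increment in our setting.

\begin{prop}\label{prop:self}
Let $(u,\chi,\alpha)$ be $(N,\Delta)$-spread, where $N$ has complexity at most $\ell^{32}-\Delta$. Let $\mu$ be the probability distribution proportional to $\chi\,\m$, and put
\[
k(a,a')=\sum_t\rho_N(t)\,u(a+t)\,u(a'+t).
\]
Then $(\mu\otimes\mu)\{k>(1+1/\ell)\alpha^2\}\le e^{-\ell^3}$.
\end{prop}

\begin{proof}
Suppose not. Put $\eta=1/(100\ell)$, $M=\exp(4\ell^6)$, $N_1=KN$ and $N_2=K^2N$. We will use that $\mu(a+t)\le e^{N(t)}\mu(a)$, and that $\mu(Y)\le\m(Y)/\|\chi\|_1$ for every set $Y$.

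\textit{Step 1: Sifting.} Let $p=\ell^5$ and $B=\{k\le(1+50\eta)\alpha^2\}$. Under $\mu\otimes\mu$ we have $\E k^p\ge e^{-\ell^3}(1+100\eta)^p\alpha^{2p}$. Hence $\E k^p\ge2\alpha^{2p}$ and $\E[k^p\one_B]\le\frac\eta2\E k^p$. For independent $t_1,\dots,t_p\sim\rho_N$, put $w(a)=\prod_iu(a+t_i)$. The average of $w(a)w(a')$ over the $t_i$ is $k(a,a')^p$. So for some choice of the $t_i$,
\[
\E_{\mu\otimes\mu}\big[w(a)w(a')\big(1-\eta^{-1}\one_B(a,a')\big)\big]\ge\alpha^{2p}\ge M^{-2}.
\]
The probability distribution $\nu$ proportional to $w\mu$ therefore satisfies
\[
\nu\le M\mu,\qquad(\nu\otimes\nu)(B)\le\eta.
\]

\textit{Step 2: Fixing one window.} Let $\sigma$ be $\rho_{N_1}$ conditioned on $\{N\le\kappa\}$. By \eqref{eq:fine}, $\sigma\le2\rho_{N_1}$. Draw $a'\sim\nu$ and $s\sim\sigma$ independently, and let $c=a'-s$. The law $\tilde\nu$ of $c$ is at most $2M\mu$. Given $c$, the law of $s$ is $\theta_c(s)=\sigma(s)\nu(c+s)/\tilde\nu(c)$. The three events
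\[
\tilde\nu(c)<\mu(c)/4,\qquad P_Nu(c)>\alpha,\qquad(\nu\otimes\theta_c)\{(a,s):(a,c+s)\in B\}>2\eta
\]
have probabilities at most $1/4$, $2Me^{-\Delta}$ and $1/2$. Fix $c$ outside all three and write $\theta=\theta_c$. Then $\theta\le16M\rho_{N_1}$.

Put $\phi(a)=k(a,c)$. A change of variable gives $k(a,c+s)\le e^\kappa\phi(a-s)$ for $s$ in the support of $\theta$. Let $E=\{\phi\ge(1+40\eta)\alpha^2\}$ and $\Phi(a)=\theta\{s:a-s\in E\}$. By the choice of $c$,
\begin{equation}\label{eq:Phi}
\E_\nu\Phi\ge1-2\eta.
\end{equation}

\textit{Step 3: Almost-periods.} Let $q=\ell^{15}$. For $\mathbf s\in(\Z^n)^q$, put $\Phi_{\mathbf s}(a)=q^{-1}\sum_i\one_E(a-s_i)$, and call $\mathbf s$ \textit{good} if
\[
\mu\{|\Phi_{\mathbf s}-\Phi|>\ell^{-4}\}\le4e^{-2\ell^7}.
\]
By the inequalities of Hoeffding and Markov, the good tuples have $\theta^{\otimes q}$-probability at least $1/2$. So they have $\rho_{N_1}^{\otimes q}$-probability at least $\frac12(16M)^{-q}$. Write $\mathbf s+t=(s_1+t,\dots,s_q+t)$. A shift with $N_1(t)\le\kappa$ changes $\rho_{N_1}^{\otimes q}$ by a factor at most $e^{q\kappa}$. Averaging over $t\sim\rho_{N_2}$ and using \eqref{eq:fine}, we find $\mathbf s$ such that the set
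\[
T=\{t:N_1(t)\le\kappa,\ \mathbf s+t\text{ is good}\}
\]
satisfies $\rho_{N_2}(T)\ge\frac14(16M)^{-q}\ge\exp(-5\ell^{21})$.

For $t,t'\in T$ we have $\Phi_{\mathbf s+t}(a+t-t')=\Phi_{\mathbf s+t'}(a)$ for all $a$. If $N(y)\le\kappa$ and $a\sim\nu$, then the laws of $a+y$ and $a+y+t-t'$ are at most $2M\mu$. Hence
\[
\E_\nu|\Phi(a+y+t-t')-\Phi(a+y)|\le2\ell^{-4}+16Me^{-2\ell^7}\le3\ell^{-4}.
\]
Let $\tau$ be $\rho_{N_2}$ conditioned on $T$. From now on let $y=\sum_{i=1}^{\ell^2}(t_i-t_i')$, where all $t_i,t_i'\sim\tau$ are independent. Every partial sum has $N\le\kappa$. Telescoping from \eqref{eq:Phi} gives $\E\Phi(a+y)\ge1-3\eta$. With $a\sim\nu$, $s\sim\theta$ and $y$ independent, it follows that
\begin{equation}\label{eq:large}
\E\,\phi(a-s+y)\ge(1-3\eta)(1+40\eta)\alpha^2\ge(1+30\eta)\alpha^2.
\end{equation}

\textit{Step 4: Refining the gauge.} By Lemma \ref{lem:chang}, appending at most $90\ell^{21}$ characters to $N_2$ gives a gauge $N_3$ such that $|1-\xi|\le100N_3$ whenever $|\hat\tau(\xi)|\ge1/2$. The gauge $N'=100KN_3$ is a $\Delta$-refinement of $N$. Let $z\sim\rho_{N'}$ be independent of the other variables. For every character $\xi$,
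\begin{equation}\label{eq:char}
|\E\xi(y)-\E\xi(y+z)|=|\hat\tau(\xi)|^{2\ell^2}\,|1-\E\xi(z)|\le\kappa.
\end{equation}
This follows from \eqref{eq:fine} if $|\hat\tau(\xi)|\ge1/2$, and from $2\cdot4^{-\ell^2}\le\kappa$ otherwise.

For $b\in\Sp$, put
\[
F_b(x)=\sum_t\sqrt{\rho_N(t)}\,u(c+t)\,\sqrt{\rho_N(t+x)}\,u(b+t+x).
\]
This is the correlation of two sequences whose squares sum to at most one. By Plancherel's theorem, it is an integral of characters against a complex measure of total variation at most one. Also $|F_b(x)-\phi(b+x)|\le e^{N(x)}-1$. So \eqref{eq:char} and \eqref{eq:fine} give $|\E\phi(b+y)-\E\phi(b+y+z)|\le4\kappa$ for every $b$. Since $\alpha^2\ge e^{-8\ell}$, \eqref{eq:large} yields
\begin{equation}\label{eq:large2}
\E\,\phi(a-s+y+z)\ge(1+20\eta)\alpha^2.
\end{equation}
On the other hand, let $Y=\{P_{N'}u>\alpha\}$. Since $P_Nu(c)\le\alpha$,
\[
\E\,\phi(b+z)=\sum_t\rho_N(t)\,u(c+t)\,P_{N'}u(b+t)\le\alpha^2+\sum_t\rho_N(t)\one_Y(b+t).
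\]
By \textbf{(c)}, every translate of $Y$ has $\nu$-probability at most $Me^{-\Delta}$. So the left side of \eqref{eq:large2} is at most $\alpha^2+Me^{-\Delta}$, a contradiction.
\end{proof}

Positivity now turns this upper bound on self-correlations into a lower bound on convolutions.

\begin{prop}\label{prop:pair}
Let $(u,\chi,\alpha)$ on $\Omega$ and $(v,\psi,\beta)$ on $\Z^n$ be $(N,2\Delta)$-spread, where $N$ has complexity at most $\ell^{32}-2\Delta$. Put $F=(u\chi)*(v\psi)$. There is $g:\Omega\to\R_{\ge0}$, smooth for a $\Delta$-refinement of $N$, such that
\[
\|g\|_1\ge(1-21/\ell)\|F\|_1,\qquad\|(g-F)^+\|_1\le e^{-3\ell}\|F\|_1,\qquad g\le4\beta\,(u\chi)*\psi.
\]
\end{prop}

\begin{proof}
Both triples are $(KN,\Delta)$-spread. Write $\rho=\rho_{KN}$ and $P=P_{KN}$. Let $\mu$ and $\mu'$ be the probability distributions proportional to $\chi\pi$ and $\psi$. By \textbf{(b)}, the number $\Theta=\alpha\beta\|\chi\|_1\|\psi\|_1$ lies between $\|F\|_1$ and $2\|F\|_1$.

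By \eqref{eq:fine}, $P\chi\ge(1-\kappa)\chi$, so $\E_\mu Pu\ge(1-\kappa)(1-\ell^{-2})\alpha$. By \textbf{(c)}, $\E_\mu(Pu-\alpha)^+\le e^{-\Delta}$. The same holds for $v$, so
\begin{equation}\label{eq:rows}
\E_\mu(\alpha-Pu)^+\le2\ell^{-2}\alpha,\qquad\E_{\mu'}(\beta-Pv)^+\le2\ell^{-2}\beta.
\end{equation}
Let $A=\{Pu\ge(1-1/\ell)\alpha\}$ and $B=\{Pv\ge(1-1/\ell)\beta\}$. Define vectors in $L^2(\rho)$ by
\[
U_a(t)=\one_A(a)\Big(\frac{u(a-t)}\alpha-1\Big),\qquad V_b(t)=\one_B(b)\Big(\frac{v(b+t)}\beta-1\Big).
\]
Let $a,a'\sim\mu$ and $b\sim\mu'$ be independent. We always have $|\langle U_a,U_{a'}\rangle|\le e^{8\ell}$. Expanding the inner product and using Proposition \ref{prop:self} with the gauge $KN$, we get $\langle U_a,U_{a'}\rangle\le3/\ell$ except with probability $e^{-\ell^3}$.

Let $p=4\ell$. The odd moment $\E\langle U_a,U_{a'}\rangle^{p+1}=\|\E U_a^{\otimes(p+1)}\|^2$ is nonnegative. So the negative part contributes no more to it than the positive part, and
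\[
\E|\langle U_a,U_{a'}\rangle|^{p+1}\le2(3/\ell)^{p+1}+2e^{8\ell(p+1)-\ell^3}\le(4/\ell)^{p+1}.
\]
Hence $\|\E U_a^{\otimes p}\|^2=\E\langle U_a,U_{a'}\rangle^p\le(4/\ell)^p$, and likewise for $V$. By Cauchy--Schwarz,
\[
\E\langle U_a,V_b\rangle^p=\langle\E U_a^{\otimes p},\E V_b^{\otimes p}\rangle\le(4/\ell)^p.
\]
Thus the set $\mathcal E=\{(a,b):|\langle U_a,V_b\rangle|>12/\ell\}$ has probability at most $3^{-4\ell}$. On $(A\times B)\setminus\mathcal E$,
\[
\sum_t\rho(t)u(a-t)v(b+t)=\alpha\beta\Big(\langle U_a,V_b\rangle+\frac{Pu(a)}\alpha+\frac{Pv(b)}\beta-1\Big)\ge(1-14/\ell)\alpha\beta.
\]
Since $\chi(a-t)\psi(b+t)\ge(1-2N(t))\chi(a)\psi(b)$, \eqref{eq:fine} gives, on the same set,
\begin{equation}\label{eq:below}
\sum_t\rho(t)\,(u\chi)(a-t)\,(v\psi)(b+t)\ge(1-15/\ell)\,\alpha\beta\,\chi(a)\psi(b).
\end{equation}
The left side is nonnegative for all $(a,b)$. Setting $a=\omega-b$ and integrating it over $b\in\Z^n$ gives exactly $F(\omega)$.

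We replace $\one_B$ by a smooth cutoff. Define
\[
\zeta=\min\Big\{1,\frac{Pv}{(1-\frac1{2\ell})\beta}\Big\}^{\ell^3},\qquad g=(1-15/\ell)\,\alpha\beta\,(\chi\one_A)*(\psi\zeta).
\]
The function $\psi\zeta$ is $(\ell^3K+1)N$-smooth, and hence so is $g$. By \eqref{eq:rows}, $\mu(A)\ge1-2/\ell$ and $\mu'\{\zeta=1\}\ge1-4/\ell$. So $\|g\|_1\ge(1-21/\ell)\Theta$. Outside $B$ we have $\zeta\le e^{-\ell^2/2}$, so \eqref{eq:below} gives
\[
\|(g-F)^+\|_1\le\big(3^{-4\ell}+e^{-\ell^2/2}\big)\Theta\le e^{-3\ell}\|F\|_1.
\]
Finally, \eqref{eq:fine} gives $P\psi\le2\psi$, and $P(u\chi)\ge(Pu-\kappa^2)\chi\ge\alpha\chi/2$ on $A$. Therefore
\[
g\le2\beta\,P(u\chi)*\psi=2\beta\,(u\chi)*P\psi\le4\beta\,(u\chi)*\psi.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
Apply Proposition \ref{prop:decomp} to $v$ with the gauge $N_*$ and $d=2(\ell^4+1)\Delta$. This gives triples $(v_i,\psi_i,\beta_i)$ with gauges $N_i$. For each $i$, apply it to $u$ with the gauge $N_i$ and $d=2\Delta$. This gives triples $(u_{ij},\chi_{ij},\alpha_{ij})$ with gauges $N_{ij}$. Since $N_{ij}$ is a $2\ell^4\Delta$-refinement of $N_i$, both triples are $(N_{ij},2\Delta)$-spread. Each $N_{ij}$ has complexity at most $3\ell^{31}$, and there are at most $\exp(\ell^{32})$ pairs $(i,j)$.

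Let $F_{ij}$ and $g_{ij}$ be given by Proposition \ref{prop:pair}, and let $F$ and $g$ be their sums. Then \textbf{(i)} holds. Moreover $F\le u*v\le1$ and
\[
\|u*v-F\|_1\le2e^{-\ell},\qquad\|g\|_1\ge(1-21/\ell)\|F\|_1,\qquad\|(g-u*v)^+\|_1\le e^{-3\ell}.
\]
These imply \textbf{(iii)}, because $\|(u*v-g)^+\|_1=\|u*v\|_1-\|g\|_1+\|(g-u*v)^+\|_1$. Summing the pointwise bounds first over $j$ and then over $i$ gives
\[
g\le4\sum_i\beta_i\,u*\psi_i\le4\sum_i\beta_i\|\psi_i\|_1\le8\sum_i\|v_i\psi_i\|_1\le8.
\]
Hence $\|(g-u*v)^+\|_2^2\le8e^{-3\ell}$, which gives \textbf{(ii)}.
\end{proof}

\subsection{Construction of the CP-dictionaries}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} (i)}]
Let $\ell$ be the least integer allowed in Lemma \ref{lem:key} with $\ell\ge4\log R$ and $\ell\ge100/\eps$. Let $\D=[v_1,\dots,v_R]$ be any nonnegative dictionary, normalized so that $\|v_i\|_2=1$. Let $\hat\X_\omega=\sum_iu_i(\omega)v_i$ be the best reconstruction of $\X_\omega$. By \eqref{eq:proj}, $0\le u_i\le1$. Put $\tilde Z=\sum_iu_i*v_i$. Then
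\[
Z(\omega)-\tilde Z(\omega)=\frac1{|W|}\sum_{x\in W}\big(\X_{\omega-x}(x)-\hat\X_{\omega-x}(x)\big).
\]
By Jensen's inequality and the invariance of $\pi$,
\[
\|Z-\tilde Z\|_2^2\le\Loss(\D)\le1,\qquad\|\tilde Z\|_1=\E\|\hat\X_\omega\|_1\le1.
\]

Let $Q=R\ell$ and $v_i'=Q^{-1}v_i\one\{v_i\le Q\}$. Then $0\le v_i'\le1$ and $\|v_i-Qv_i'\|_1\le1/Q$. Apply Lemma \ref{lem:key} to $u_i$ and $v_i'$ to get $g_i$, and put $G=Q\sum_ig_i$. Since $RQe^{-\ell}\le1/\ell$,
\[
\|(G-\tilde Z)^+\|_2\le1/\ell,\qquad\|(\tilde Z-G)^+\|_1\le25/\ell.
\]

The function $G$ is a sum of at most $R\exp(\ell^{32})$ smooth functions. For each of them, take the partition of $W$ from Proposition \ref{prop:cells} \textbf{(i)} with $d=\ell^{32}$. Let $\D'$ consist of the indicators of all these product sets. It is a CP-dictionary of at most $\exp(\ell^{97})$ atoms, and it does not depend on $\omega$.

For each smooth summand $w$ of $G$, replace the function $x\mapsto w(\omega+x)$ by its minimum on each set of the corresponding partition. Let $Y_\omega$ be the sum of the results. It is a nonnegative combination of the atoms of $\D'$, and
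\[
(1-1/\ell)\,G(\omega+x)\le Y_\omega(x)\le G(\omega+x).
\]
Regard $Z$, $\tilde Z$ and $G$ as functions on the probability space $\Omega\times W$, evaluated at $\omega+x$. Put $Y'=\min(Y,\tilde Z)$. Then $\|Y-Y'\|_2\le1/\ell$. Also $0\le\tilde Z-Y'\le(\tilde Z-G)^++\tilde Z/\ell$, so $\|\tilde Z-Y'\|_1\le26/\ell$. Since $Z\le1$,
\[
(Z-Y')^2-(Z-\tilde Z)^2=(\tilde Z-Y')(2Z-Y'-\tilde Z)\le2(\tilde Z-Y').
\]
Thus $\|Z-Y'\|_2^2\le\Loss(\D)+52/\ell$, and the triangle inequality gives
\[
\Loss(\D')\le\|Z-Y\|_2^2\le\Loss(\D)+56/\ell.
\]
As $56/\ell<\eps$, the assertion follows by taking $\D$ close enough to optimal.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:signed}}]
The shifts are commuting unitary operators on $L^2(\Omega)$. Expanding $Z$ in joint eigenfunctions gives a finite sum
\[
\E[\X(x)\X(y)]=\sum_\vartheta c_\vartheta\cos(\vartheta\cdot(x-y)),\qquad c_\vartheta\ge0.
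\]
This matrix equals $AA^T$, where the columns of $A$ are the tensors $\sqrt{c_\vartheta}\cos(\vartheta\cdot x)$ and $\sqrt{c_\vartheta}\sin(\vartheta\cdot x)$. A signed dictionary with span $V$ has loss $\|A-\Pi_VA\|_F^2/|W|$, where $\Pi_V$ is the orthogonal projection onto $V$.

Guruswami and Sinop \cite{GS} proved that for any real matrix $A$ and integers $k\ge R\ge1$, some set of at most $k$ columns has a span $V$ with
\[
\|A-\Pi_VA\|_F^2\le\frac{k+1}{k+1-R}\ \min_{\operatorname{rank}A'\le R}\|A-A'\|_F^2.
\]
For $k=\lfloor(1+\eps^{-1})R\rfloor$ the factor is at most $1+\eps$. Each column is a sum of $n$ rank-one tensors, because
\[
\cos(\theta_1+\dots+\theta_n)=\frac{2^{n-1}}n\sum_{j=0}^{n-1}(-1)^j\prod_{i=1}^n\cos\Big(\theta_i+\frac{\pi j}n\Big).
\]
To check this identity, expand the product into $2^n$ exponentials. The sum over $j$ cancels all but the two whose signs are all equal.
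\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

The notation in this section is independent of Section \ref{sec:upper}. Fix $\delta$, let $r$ be a large integer, and let $o(1)$ refer to $r\to\infty$. For an absolute integer constant $C_1$ chosen below, put
\[
T=\lceil10\log_2r\rceil,\qquad m=C_1r^2T,\qquad k=m^{8m},\qquad D=\frac{rk}{2400},\qquad\eta=e^{-\sqrt k}.
\]
Choose distinct primes $p_{il}\le k^2$ for $i\in[k]$ and $l\in[m]$. Define
\[
H_i=\prod_{l=1}^m\big(p_{il}^{-1}\Z/\Z\big)\subset(\R/\Z)^m,\qquad H=H_1\times\dots\times H_k.
\]
The group $H$ is cyclic, and $\log|H_i|\le m^3$. For a point $z$ of a torus, write $|z|=\sum_l\operatorname{dist}(z_l,\Z)$. Our images will be built from the set
\[
S=\{z\in H:|z_i|>r\text{ for all }i\in[k]\},\qquad\sigma=|S|/|H|.
\]

\subsection{Two summands}

We first find a short list of sets from which every translate of $S$ can almost be assembled.

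\begin{prop}\label{prop:two}
We have $\sigma\ge2^{-k}$. Moreover, there is a family $\mathcal F$ of at most $(2em^T)^k$ subsets of $H$ with the following property. For every $a\in H$, the set $S-a$ contains a disjoint union $S_a$ of members of $\mathcal F$ with $|S_a|\ge(1-o(1))|S|$, uniformly in $a$.
\end{prop}

\begin{proof}
Split the coordinates of $z\in H_i$ into $T$ groups $z^{(1)},\dots,z^{(T)}$ of size $C_1r^2$. The integers $\lfloor|z^{(j)}|\rfloor$, $j\in[T]$, divide $H_i$ into at most $m^T$ \textit{classes}. Say that $z$ is \textit{clear of} $a\in H_i$ if
\[
\big|\lfloor|z^{(j)}|\rfloor-|a^{(j)}|\big|>r+1\qquad\text{for some }j.
\]
This depends only on $a$ and the class of $z$, and it implies $|a+z|>r$.

For uniform $z$, the variable $|z^{(j)}|$ is a sum of $C_1r^2$ independent variables in $[0,1/2]$, whose variances are bounded below by an absolute constant. If $C_1$ is large, the Berry--Esseen theorem shows that it lies in any given interval of length $2r+3$ with probability at most $1/2$. So $z$ fails to be clear of $a$ with probability at most $2^{-T}\le r^{-10}$. In particular $\P(|z|>r)\ge1/2$, and so $\sigma\ge2^{-k}$.

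Let $\mathcal F$ consist of the products $B_1\times\dots\times B_k$ in which at most $k/m^3$ factors are chosen to be single points and the remaining factors are classes. There are at most $2^km^{Tk}e^k$ of these. For each $i$, the set $\{z_i:|a_i+z_i|>r\}$ is partitioned into the classes clear of $a_i$ and single points. So the set $S_a$ of those $z\in S-a$ for which at most $k/m^3$ blocks $z_i$ are not clear of $a_i$ is a disjoint union of members of $\mathcal F$. For $z$ uniform on the product set $S-a$, each block fails to be clear with probability at most $2r^{-10}$. By Markov's inequality, $z\notin S_a$ with probability at most $2m^3r^{-10}=o(1)$.
\end{proof}

\subsection{Three summands}

Here densities and their norms are taken with respect to the uniform distribution. The point of the next proposition is that $D$ is much larger than $\log|\mathcal F|$.

\begin{prop}\label{prop:three}
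Let $a,b,c$ be independent random elements of $H$, with densities $f_1,f_2,f_3$ such that $\|f_j\|_2^2\le e^D$. Then $\P(a+b+c\in S)\le\eta$.
\end{prop}

\begin{proof}
Put $s=k^{-1/2}=m^{-4m}$ and $\Lambda=f_1(a)f_2(b)f_3(c)$. We first consider independent $a,b,c$ in a single block $H_i$, with arbitrary densities, and claim that
\begin{equation}\label{eq:block}
\E\big[\one\{|a+b+c|>r\}\,\Lambda^{-s}\big]\le e^{-sr/200}.
\end{equation}
The number $\E\log\Lambda$ is the sum of the relative entropies of the three laws.

Suppose first that $\E\log\Lambda\ge r/100$. We use $e^{-x}\le1-x+\frac12x^2\max(1,e^{-x})$, together with $\log f_1\le m^3$ and the bound $y^{1-s}\log^2y\le3$ on $(0,1]$. These give
\[
\E f_1(a)^{-s}\le1-s\,\E\log f_1(a)+s^2m^6.
\]
Multiplying the three such bounds gives $\E\Lambda^{-s}\le\exp(-sr/100+3s^2m^6)$, and \eqref{eq:block} follows.

Suppose next that $\E\log\Lambda<r/100$. By Lemma \ref{lem:coupling} and Markov's inequality, the three laws have a coupling under which, with probability at least $1/2$, the sum has at most $r/4$ nonzero coordinates. On this event $|a+b+c|\le r/8$. Divide the torus into $m^m$ cubes of side $1/m$, each of diameter at most one for $|\cdot|$. With probability at least $7/8$, the variable $a$ lies in a cube to which its own law gives mass at least $m^{-m}/8$. The same holds for $b$ and $c$. Since $1/2>3/8$, all four events can occur together. So there are three such cubes whose sumset lies in $\{|z|\le r/8+3\}$. For the original independent variables, it follows that
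\[
\P(|a+b+c|\le r)\ge m^{-3m}/512.
\]
Since $\E\Lambda^{-1}\le1$, H\"older's inequality bounds the left side of \eqref{eq:block} by $(1-m^{-3m}/512)^{1-s}$. This is at most $e^{-sr/200}$, which proves the claim.

Now return to $H$ and reveal the blocks in order. Given the earlier blocks, $a_i,b_i,c_i$ are independent, and each $f_j$ is the product of its conditional densities. Applying \eqref{eq:block} $k$ times gives
\[
\E[\one_S(a+b+c)\Lambda^{-s}]\le e^{-srk/200}.
\]
Also $\P(f_1(a)>e^{2D})\le e^{-2D}\|f_1\|_2^2\le e^{-D}$, and likewise for $b$ and $c$. Therefore
\[
\P(a+b+c\in S)\le3e^{-D}+e^{6sD-srk/200}=3e^{-D}+e^{-r\sqrt k/400}\le\eta.\qedhere
\]
\end{proof}

\subsection{Construction of the images}

Taking uniform $a,b,c$ in Proposition \ref{prop:three} shows that $\sigma\le\eta$. To obtain images of constant brightness, we superpose many translates of $S$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} (ii)}]
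Let $J=\lfloor\delta/\sigma\rfloor\le2^k$, and let $\Omega=H^J$ with the uniform distribution. Fix a generator $\gamma$ of $H$. Let $(x_1,x_2)\in\Z^2$ act by adding $(x_1+x_2)\gamma$ to every $\omega_j$. Take $I_1=I_2=|H|$ and
\[
Y(\omega)=\sum_{j=1}^J\one_S(\omega_j),\qquad Z=\min(1,Y).
\]
Then $\E\|\X\|_2^2=1-(1-\sigma)^J=1-e^{-\delta}+o(1)$, and this number is at most $J\sigma\le\delta$.

\textit{Unrestricted atoms.} Let $R=\lceil(2em^T)^k\rceil$, and use the atoms $x\mapsto\one_B((x_1+x_2)\gamma)$ for $B\in\mathcal F$. By Proposition \ref{prop:two}, the tensor
\[
\X'_\omega(x)=\sum_j\one_{S_{\omega_j}}\big((x_1+x_2)\gamma\big)
\]
is a nonnegative combination of them. Its value at $x$ is an integer between $0$ and $Y=Y(\omega+x)$. Considering the cases $Y=0$, $Y=1$ and $Y\ge2$, we get
\[
(\X_\omega-\X'_\omega)^2\le(Y-\X'_\omega)+Y(Y-1).
\]
The two terms have means $o(1)$ and at most $\delta^2$. So $\Lvec^+(R)\le2\delta^2$ for large $r$.

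\textit{Rank-one atoms.} Let $\D$ be any dictionary of at most $e^{D/4}$ nonnegative atoms $w=w_1\otimes w_2$ with $\|w\|_2=1$. Call $w$ \textit{wide} if $\|w\|_1\ge e^{-D/2}$. For a wide atom, draw $x_1$ and $x_2$ independently with probabilities proportional to $w_1$ and $w_2$. The densities $f_2,f_3$ of $b=x_1\gamma$ and $c=x_2\gamma$ satisfy $\|f_2\|_2\|f_3\|_2=1/\|w\|_1$. Both factors are at least one, so both are at most $e^{D/2}$. Put $g(a)=\P(a+b+c\in S)$ for $a\in H$. The mean of $g$ is $\sigma$, and
\[
\langle\X_\omega,w\rangle\le\|w\|_1\sum_{j=1}^Jg(\omega_j).
\]
The set $\{g>\eta\}$ has density less than $e^{-D}$, since otherwise a uniform element $a$ of it would contradict Proposition \ref{prop:three}. Chernoff's bound for the independent variables $\min(g(\omega_j),\eta)$ now gives
\[
\P\Big(\sum_jg(\omega_j)>2\delta\Big)\le2^ke^{-D}+e^{-\delta/(3\eta)}\le e^{-D/2}.
\]
So with probability at least $1-e^{-D/4}$, every wide atom satisfies $\langle\X,w\rangle\le2\delta\|w\|_1$. Every other atom satisfies $\langle\X,w\rangle\le e^{-D/2}$. On this event, \eqref{eq:proj} shows that the best reconstruction obeys
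\[
\|\hat\X\|_2^2=\langle\X,\hat\X\rangle\le2\delta\|\hat\X\|_1+e^{-D/4}\le2\delta\|\hat\X\|_2+e^{-D/4}.
\]
Hence $\E\|\hat\X\|_2^2\le4\delta^2+o(1)$, uniformly in $\D$. By \eqref{eq:proj} again, for large $r$,
\[
\Lcp^+(e^{D/4})\ge1-e^{-\delta}-4\delta^2-o(1)\ge\delta-5\delta^2.
\]
Finally, $\log R=O(k\log^2r)$ and $\log\log R=O(m\log m)=O(r^2\log^2r)$. Thus
\[
(\log\log R)^{1/3}\log R=O(kr^{2/3}\log^3r)\le D/4
\]
for large $r$. This shows the assertion.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Color images and reshaping}

The patches in \cite[Sec.~7.2]{LSN} have a color mode, along which there is no shift invariance. Suppose there are $c$ channels, each satisfying (A1)--(A2). Restrict a given dictionary to one channel, apply Theorem \ref{thm:main} \textbf{(i)}, and take the outer product of each new atom with the indicator of that channel. This gives $cR'$ rank-one atoms with the same guarantee. A rank-one tensor still has rank one after some of its modes are merged, so the bound holds for every reshaping considered in \cite{LSN}. For patches, then, the choice of reshaping affects the necessary number of atoms at most quasi-polynomially.

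For a finite image of shape $M_1\times\dots\times M_n$, one usually samples only the patches that do not wrap around. This changes the law of $\X$ by at most $\sum_iI_i/M_i$ in total variation, and changes each loss by at most the same amount.

\subsection{Scope of the bounds}

Theorem \ref{thm:main} compares global optima of the unpenalized loss. It does not say that the stationary point found by the online algorithm of \cite{LSN} attains them. We have not optimized the exponent in part \textbf{(i)}, and it is far too large to guide the choice of $R$ in practice. The exact order of growth between the two bounds remains open. In particular, we do not know whether $\exp((\log R)^{1+o(1)})$ atoms suffice for fixed $n$ and $\eps$.

\appendix

\section{Auxiliary lemmas}\label{sec:aux}

The first lemma is a version for gauges of the local form of Chang's lemma \cite{Chang,San08}.

\begin{lemma}\label{lem:chang}
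Let $N$ be a gauge, let $T\subseteq\Z^n$ be nonempty, and let $\tau$ be $\rho_N$ conditioned on $T$. One can append at most $18\log(1/\rho_N(T))$ characters to $N$ so that the resulting gauge $\tilde N$ satisfies $|1-\xi(t)|\le100\tilde N(t)$ for all $t$ and all $\xi$ with $|\hat\tau(\xi)|\ge1/2$.
\end{lemma}

\begin{proof}
We append characters one at a time. Suppose $\xi_1,\dots,\xi_d$ have been appended, giving the gauge $N_d$, and that $|\hat\tau(\xi_j)|\ge1/2$ for all $j$. Choose unit complex numbers $c_j$ with $c_j\hat\tau(\xi_j)\ge1/2$, and put
\[
w_d=\rho_N\exp\Big(\frac14\sum_{j\le d}\operatorname{Re}(c_j\xi_j)\Big),\qquad\Sigma_d=\sum_xw_d(x).
\]
Then $\Sigma_0=1$ and $w_d$ is $N_d$-smooth. By Jensen's inequality on $T$, $\Sigma_d\ge\rho_N(T)e^{d/8}$.

Suppose the conclusion fails for $N_d$, at some $\xi$ and $t$. Then $N_d(t)<1/50$, and
\[
|1-\xi(t)|\,|\hat w_d(\xi)|\le\sum_x|w_d(x)-w_d(x-t)|\le2N_d(t)\Sigma_d.
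\]
So $|\hat w_d(\xi)|\le\Sigma_d/50$. Append $\xi_{d+1}=\xi$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\Sigma_{d+1}\le(1+\frac1{200}+\frac1{16})\Sigma_d$. Comparing the two bounds shows that $d(\frac18-\frac1{16}-\frac1{200})\le\log(1/\rho_N(T))$ at every stage. So the process stops within the stated number of steps.
\end{proof}

The second lemma is the reason three summands differ from two. Its bound does not depend on the number of coordinates.

\begin{lemma}\label{lem:coupling}
Let $\mu_1,\mu_2,\mu_3$ be distributions on a product $G_1\times\dots\times G_m$ of finite abelian groups. Let $\mathrm{KL}(\mu_j)$ denote relative entropy with respect to the uniform distribution. There is a coupling $(a,b,c)$ of the three distributions such that
\[
\E\,\#\{l:a_l+b_l+c_l\ne0\}\le12\sum_{j=1}^3\mathrm{KL}(\mu_j).
\]
\end{lemma}

\begin{proof}
Suppose first that $m=1$, and let $f_j$ be the density of $\mu_j$. Raise $f_j$ to $2/3$ wherever it is smaller, and remove the same mass from the part above $2/3$. This gives a density $f_j'\ge2/3$. Since $(2/3-x)^+\le12(x\log x-x+1)$ for $x\ge0$, the total variation distance between $f_j$ and $f_j'$ is at most $12\,\mathrm{KL}(\mu_j)$.

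Under the uniform distribution on $\{a'+b'+c'=0\}$, the three coordinates are uniform and pairwise independent. So the nonnegative function
\[
f_1'(a')+f_2'(b')+f_3'(c')-2
\]
is a probability density on this set, with marginals $f_1',f_2',f_3'$. Now couple $a$ with $a'$, $b$ with $b'$ and $c$ with $c'$ optimally. Then $a+b+c\ne0$ only if one of the three pairs disagrees.

For general $m$, generate the coordinates in order. At step $l$, apply the case $m=1$ to the conditional laws of the $l$th coordinate under $\mu_1$ given $a_{<l}$, under $\mu_2$ given $b_{<l}$, and under $\mu_3$ given $c_{<l}$. The resulting $a,b,c$ have the required laws, and the chain rule for relative entropy gives the bound.
\end{proof}

\end{document}
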